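# The neglected potential in the broken replica Hamilton–Jacobi equation: where it vanishes, and its 1/N expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mechanical picture of Barra, Di Biasio and Guerra, the free energy of the Sherrington–Kirkpatrick model in a hierarchy of Gaussian fields solves a Hamilton–Jacobi equation. The solutions with finitely many steps of replica symmetry breaking arise when its potential is discarded. We ask how large the discarded potential is. We work without a deterministic magnetic field, with a fixed finite number of levels, and with positive field variances.

The limiting potential vanishes exactly on the union of the free trajectories, each cut at an explicit critical time. Strictly before that time the potential is of exact order $1/N$, the overlaps have Gaussian fluctuations, and the free energy has an asymptotic expansion to all orders in $1/N$. We compute the first correction for any number of steps. It is the one-loop determinant of replica theory, with its negative multiplicities. At every temperature this regime contains points with arbitrarily weak fields, provided enough levels are allowed.

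## 1. Introduction

The thermodynamic limit of the Sherrington–Kirkpatrick (SK) model is well understood. Guerra [10] proved that the Parisi expression is a bound, and Talagrand [17] proved that it is exact. Lopatto [14] has recently shown that the zero-field Parisi measure fills an interval throughout the low temperature phase.

Replica theory predicts more than the limit. It treats a solution with replica symmetry breaking (RSB) as a saddle point, so the first finite-size correction should come from the determinant of a Hessian. This Hessian was analyzed by De Dominicis, Kondor and Temesvári [7, 8, 19]. Its multiplicities are in general neither positive nor integer, so the determinant has no evident meaning as a Gaussian integral.

Barra, Di Biasio and Guerra [6], extending [9], gave a mechanical route to the RSB solutions. The interaction strength is a time $t$, the variances of a hierarchy of fields are coordinates $x_a$, and the free energy is an action. The potential is a sum of overlap variances, and setting it to zero gives the RSB expressions as free motions. We ask what is lost in this step. Where does the potential vanish as $N\to\infty$, and how large is it there?

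For replica symmetric solutions much is known. The fluctuations at high temperature were computed in [2, 11, 18]. In a uniform field, replica symmetry holds up to the de Almeida–Thouless line [3] by [13], and [12] gives an $O(1/N)$ bound on the overlap variance. In [1] it is shown that the replica symmetric trajectories cross this line without forming caustics.

With more levels, Mourrat and Panchenko [15] identified the limiting action by an infinite-dimensional variational formula. Talagrand's proof [17] makes the potential small along nearly optimal trajectories. For the model without fields at low temperature, [4] gives upper and lower bounds on the finite-size correction. We know of no determination of this correction around an RSB solution of the model.

We answer both questions for any finite number of levels, with positive variances and no deterministic field. The symmetry breaking is here induced by the fields. Our estimates are not uniform as the fields vanish, and we make no claim about finite-size corrections at $x=0$.

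The proof uses Talagrand's two-replica bound [17], the cavity method [18], and the block decomposition of [19]. To join them we define sums over a noninteger number of replicas as finite signed sums over real replicas, and we evaluate the resulting blocks on the Parisi diffusion. The sharpness of the critical time relies on [15] and on a shape property from [14].

Section 2 defines the model and Section 3 states the results. Sections 4 and 5 develop the replica sums and the stability operator. Sections 6 and 7 prove concentration and the expansion, and Section 8 treats the critical time. Section 9 works out the replica symmetric and 1-RSB cases, and Section 10 concludes. The streaming formulas are proved in the Appendix.

## 2. The Sherrington–Kirkpatrick model in hierarchical fields

Fix $K\ge2$ and $0=m_1<m_2<\dots<m_K=1$. Put $R=K-1$ and $w_a=m_{a+1}-m_a$. Level indices run from $1$ to $R$ unless otherwise stated. The case $K=2$ is replica symmetric and $K=3$ is 1-RSB. The $K$-th field of [6] only adds a constant, and we omit it.

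For $\sigma\in\{\pm1\}^N$, $t\ge0$ and $x\in(0,\infty)^R$, let
$$
H(\sigma)=\sqrt{\frac tN}\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_a\sqrt{x_a}\sum_iJ^a_i\sigma_i ,
$$
where all the $J$'s are independent standard Gaussians. Writing $E_a$ for the average over $J^a$, define
$$
Z_R=\sum_\sigma e^{H(\sigma)},\qquad Z_{a-1}^{m_a}=E_aZ_a^{m_a}\quad(a\ge2),\qquad \alpha_N(t,x)=\frac1N\mathbb E\log Z_1 . \tag{1}
$$
For $a\ge2$ set $f_a=Z_a^{m_a}/E_aZ_a^{m_a}$.

We place real replicas on a tree whose nodes of level $a$ are the words in $\mathbb N^{a-1}$. The root has level $1$ and the leaves have level $K$. At the root we draw $(J_{ij})$ and $J^1$. At each node of level $2\le a\le R$ we draw a copy of $J^a$ with density $f_a$, given the variables at its ancestors. At each leaf $\gamma$ we draw $\sigma^\gamma$ from the resulting Gibbs measure. The children of a node are conditionally independent. We write $\langle\cdot\rangle$ for the total expectation.

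A *pair* $e=\{\gamma,\eta\}$ consists of two distinct leaves. Its level $|e|$ is that of their last common ancestor, and its overlap is $q_e=N^{-1}\sum_i\sigma_i^\gamma\sigma_i^\eta$. For $|e|=a$ we write $\langle F(q_e)\rangle=\langle F(q)\rangle_a$. These are the averages of [6, 10].

The action $S_N=2\alpha_N-\sum_ax_a-t/2$ satisfies
$$
\partial_tS_N=-\frac12\sum_aw_a\langle q^2\rangle_a,\qquad \partial_{x_a}S_N=-\sum_{b\ge a}w_b\langle q\rangle_b , \tag{2}
$$
by [6, 10]. With the mass matrix $M_{ab}=1-m_{\max(a,b)}$, this gives
$$
\partial_tS_N+\frac12\nabla S_N\cdot M^{-1}\nabla S_N+V_N=0,\qquad V_N=\frac12\sum_aw_a\big(\langle q^2\rangle_a-\langle q\rangle_a^2\big). \tag{3}
$$

## 3. Free trajectories and the size of the potential

Take a starting point $x^0\in(0,\infty)^R$. Put $s_0=0$ and $s_a=x^0_1+\dots+x^0_a$. Let $m(s)=m_a$ on $[s_{a-1},s_a)$ and $m(s)=1$ for $s\ge s_R$. The Parisi equation and its diffusion are
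$$
\partial_s\Phi+\tfrac12\big(\Phi_{yy}+m\,\Phi_y^2\big)=0,\qquad dY_s=m(s)\Phi_y(s,Y_s)\,ds+dB_s,\quad Y_0=0, \tag{4}
$$
with $\Phi(s,y)=\log(2\cosh y)-(s-s_R)/2$ for $s\ge s_R$.

Write $u=\Phi_y$ and $c=\Phi_{yy}$. It is standard that $|u|<1$, that $0<c\le1$, and that the higher $y$-derivatives are bounded. Along $Y$,
$$
du=c\,dB,\qquad dc=-mc^2\,ds+c_y\,dB . \tag{5}
$$
Let $u_a,c_a$ be the values at $(s_a,Y_{s_a})$. Put $\Gamma(s)=\mathbb Eu(s,Y_s)^2$, so that $\Gamma'=\mathbb Ec^2$. Since $\Gamma\le1$ and $\mathbb Ec$ is nonincreasing, $\mathbb Ec\to0$ as $s\to\infty$.

Set $\bar q_a=\Gamma(s_a)$, $\bar q_0=0$ and $\bar q_K=1$. The *free trajectory* from $x^0$ and the free solution along it are
$$
x_a(t)=x_a^0-t(\bar q_a-\bar q_{a-1}),\qquad \bar\alpha(t)=\Phi(0,0)+\frac t4\Big(1-2\bar q_R+\sum_aw_a\bar q_a^2\Big). \tag{6}
$$
By (2), the error $\Delta_N(t)=\bar\alpha(t)-\alpha_N(t,x(t))$ obeys the sum rule
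$$
\Delta_N(0)=0,\qquad \Delta_N'(t)=\frac14\sum_aw_a\big\langle(q-\bar q_a)^2\big\rangle_a . \tag{7}
$$
Define the *critical time* of the trajectory by
$$
1/t_c=\max_a\mathbb Ec_a^2 . \tag{8}
$$

We use the following property of (4), due to Lopatto [14, Corollary 5.6]; see also [16, Theorem 6(a)]. *On a bounded interval where $m$ is a positive constant, $\Gamma'$ is strictly decreasing and then strictly increasing, either part being possibly empty.* On $(0,s_1)$ we have $\Gamma''=\mathbb Ec_y^2>0$, and $\Gamma'\to0$ at infinity. Therefore
$$
\Gamma'(s)\le1/t_c\quad\text{for all }s\ge0,\text{ strictly unless }s\in\{s_1,\dots,s_R\}. \tag{9}
$$
In particular all the $x_a(t)$ are positive on $[0,t_c]$.

**Theorem 1.**

1. *Along a free trajectory, as long as all $x_a(t)>0$, we have $\alpha_N(t,x(t))\to\bar\alpha(t)$ if and only if $t\le t_c$.*
2. *For $t>0$ and $x\in(0,\infty)^R$, the limit of $V_N(t,x)$ exists. It is zero if and only if $x=x(t)$ for a free trajectory with $t\le t_c$. There is at most one such trajectory.*
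3. *For all $t>0$ and $\varepsilon>0$ there are $K$, exponents $m_a$ and a free trajectory with $t<t_c$ and $\sum_ax_a(t)<\varepsilon$.*

To describe the potential inside this region we need some one-body quantities. For $s\le s_a$ let $U_a(s,y)=\mathbb E[u_a^2\mid Y_s=y]$. For $0\le k\le R$ define
$$
g_a(s)=\begin{cases}\frac12\partial_yU_a(s,Y_s),&s\le s_a,\\ u_a\,c(s,Y_s),&s\ge s_a,\end{cases}
\qquad D^{(k)}_{ab}=\int_{s_k}^\infty m(s)\,\mathbb E[g_a(s)g_b(s)]\,ds . \tag{10}
$$
Let $\chi_{ab}$ be the covariance of $U_a(s_1,Y_{s_1})$ and $U_b(s_1,Y_{s_1})$. For $k\ge1$ put
$$
p^{(k)}_b=\begin{cases}w_b,&b<k,\\ w_k+m_{k+1},&b=k,\\ 2w_b,&b>k.\end{cases}
$$
Define numbers $\lambda_{a;kl}$, for $k,l\ge a$, and $R\times R$ matrices $A^{(k)}$ and $W$ by
$$
\begin{aligned}
\lambda_{a;kl}&=\mathbb E\big[\mathbb E(c_k\mid Y_{s_a})\,\mathbb E(c_l\mid Y_{s_a})\big],\\
A^{(k)}_{ab}&=\delta_{ab}\,\mathbb E[c_ac_{\max(a,k)}]-D^{(k)}_{ab}p^{(k)}_b,\\
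W_{ab}&=\delta_{b1}D^{(1)}_{a1}-\tfrac12\chi_{ab}w_b .
\end{aligned} \tag{11}
$$
With $d_{a,a}=1/m_{a+1}$ and $d_{a,k}=1/m_{k+1}-1/m_k$ for $k>a$, the multiplicities are
$$
\mu_{a;kl}=\tfrac12\big(m_a-(1+\delta_{ka}+\delta_{la})m_{a+1}\big)\,d_{a,k}\,d_{a,l}. \tag{12}
$$
Finally, let
$$
\mathcal L(t)=\sum_a\sum_{k,l\ge a}\mu_{a;kl}\log(1-t\lambda_{a;kl})+\sum_kd_{1,k}\log\det\big(1-tA^{(k)}\big)-t\operatorname{tr}\big[(1-tA^{(1)})^{-1}W\big]. \tag{13}
$$

**Theorem 2.** *Fix a free trajectory and $t_1<t_c$.*

1. *Uniformly for $t\in[0,t_1]$, the values of $\alpha_N$ and $V_N$ at $(t,x(t))$ have asymptotic expansions to all orders in $1/N$. They begin with*
$$
\alpha_N=\bar\alpha(t)-\frac{\mathcal L(t)}{2N}+O(N^{-2}),\qquad V_N=\frac{\mathcal L'(t)}{N}+O(N^{-2}). \tag{14}
$$
2. *For $t<t_c$, the variables $\sqrt N(q_e-\bar q_{|e|})$ converge in joint moments to a centered Gaussian family. Its covariance is $G=(1-tA)^{-1}A$, where $A$ is the stability operator of Section 5.*
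3. *The function $\mathcal L$ is analytic on $[0,t_c)$, with $\mathcal L'>0$. As $t\uparrow t_c$,*
$$
\mathcal L'(t)=\frac1{t_c-t}\sum_{a:\ \mathbb Ec_a^2=1/t_c}\frac{3m_{a+1}-m_a}{2m_{a+1}^2}+O(1). \tag{15}
$$

## 4. Streaming of real replicas

Let $\Lambda$ be a finite nonempty set of leaves, and let $T$ be the set of their proper ancestors. If $v\in T$ has level $a$ and has $j_v$ children in $T\cup\Lambda$, put $\kappa_v=m_a-j_vm_{a+1}$. Choose a leaf $\gamma_v\notin\Lambda$ whose last ancestor in $T$ is $v$. For a function $F$ of a leaf that is invariant under the tree automorphisms fixing $\Lambda$ pointwise, define
$$
\sum\nolimits^*_\gamma F(\gamma)=\sum_{\gamma\in\Lambda}F(\gamma)+\sum_{v\in T}\kappa_vF(\gamma_v). \tag{16}
$$
In iterated sums, the outer variables are added to $\Lambda$. For pairs we put $\sum^*_e=\frac12\sum^*_\gamma\sum^*_\eta\mathbf 1_{\gamma\ne\eta}$.

This definition makes sense for arbitrary real $m_1,\dots,m_R$, with $m_K=1$. Suppose that all ratios $m_a/m_{a+1}$ are large integers. Then (16) is the ordinary sum over the leaves of the finite tree with these branching numbers. A polynomial in the $m_a$ that vanishes for all such choices is zero. Hence every polynomial identity valid on large finite trees holds in general. In particular, (16) does not change when $\Lambda$ is enlarged, and iterated sums may be interchanged.

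Write $\gamma\succeq v$ if $\gamma$ equals $v$ or lies below it, and similarly for pairs. The leaves below a node of level $a$ have total weight $m_a$.

**Lemma 3.** *In the construction of Section 2, let $H=H_1+\dots+H_R$ be any sum of independent centered Gaussian fields on the configurations, with $H_b$ drawn at level $b$. Let $v$ have level $k+1$, and let $F$ depend on finitely many replicas $\gamma\succeq v$. A superscript $v$ denotes conditioning on the fields at the proper ancestors of $v$.*

*(a) If a deterministic term $\theta h(\sigma)$ is added to $H$, then*
$$\partial_\theta\langle F\rangle^v=\sum\nolimits^*_{\gamma\succeq v}\operatorname{Cov}^v\big(F,h(\sigma^\gamma)\big).$$

*(b) Suppose that the covariances $C_b$ of the fields with $b>k$ are affine in $\theta$, and that $\dot C_b(\sigma,\sigma)$ does not depend on $\sigma$. For $e=\{\gamma,\eta\}$ put $\dot C_e=\sum_{k<b\le|e|}\dot C_b(\sigma^\gamma,\sigma^\eta)$. Then*
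$$\partial_\theta\langle F\rangle^v=\sum\nolimits^*_{e\succeq v}\operatorname{Cov}^v(F,\dot C_e).$$
*At the root this equals $\sum^*_e\langle F\dot C_e\rangle$, because $m_1=0$.*

This is the usual Gaussian integration by parts, written for a prescribed genealogy. The proof is in the Appendix.

## 5. The stability operator

A *kernel* is a function $X_{ee'}$ of two pairs that is invariant under tree automorphisms. It acts on functions of a pair by $(XF)_e=\sum^*_{e'}X_{ee'}F_{e'}$, and this action commutes with automorphisms. Under composition, the kernels form a finite-dimensional associative algebra with unit. Define the trace per replica by
$$
\tau(X)=\frac12\sum_a(m_a-m_{a+1})X_{e_ae_a},\qquad |e_a|=a .
$$

Consider the one-body system $N=1$, $t=0$, $x=x^0$. Denote its spins by $\epsilon^\gamma$, and put $\epsilon_e=\epsilon^\gamma\epsilon^\eta$. Along each branch the accumulated fields have the law of $(Y_{s_a})_a$, so $\langle\epsilon_e\rangle=\bar q_{|e|}$. The *stability operator* is the kernel
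$$A_{ee'}=\operatorname{Cov}(\epsilon_e,\epsilon_{e'}).$$

We first recall the block decomposition of [19], in a form suited to (16). A *dipole of level $k$* is a function $\varphi=\mathbf 1_{\succeq v}-\mathbf 1_{\succeq v'}$, where $v,v'$ are distinct children of a node of level $k$. The constant $\varphi=\frac12$ is assigned level $0$. For $e=\{\gamma,\eta\}$ and $\xi\in\mathbb R^R$, put
$$
(\varphi\odot\psi)_e=\varphi_\gamma\psi_\eta+\varphi_\eta\psi_\gamma,\qquad(\varphi\cdot\xi)_e=\xi_{|e|}(\varphi_\gamma+\varphi_\eta).
$$
In the first expression, $\varphi$ and $\psi$ are dipoles of levels $k,l\ge a$ whose supports are disjoint and separate at level $a$.

**Lemma 4.** *Allow arbitrary real $m_1,\dots,m_R$ in the sums. For every kernel $X$ there are numbers $\lambda_{a;kl}(X)$ and matrices $X^{(k)}$, $0\le k\le R$, polynomial in the $m_a$, such that*
$$
X(\varphi\odot\psi)=\lambda_{a;kl}(X)\,\varphi\odot\psi,\qquad X(\varphi\cdot\xi)=\varphi\cdot(X^{(k)}\xi). \tag{17}
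$$
*The polynomial $\prod_{a,k,l}(z-\lambda_{a;kl}(X))\prod_{k=0}^R\det(z-X^{(k)})$ annihilates $X$. If no $m_a$ vanishes, then*
$$
\tau(X)=\sum_a\sum_{k,l\ge a}\mu_{a;kl}\lambda_{a;kl}(X)+\sum_{k\ge1}d_{1,k}\operatorname{tr}X^{(k)}+\frac{\operatorname{tr}X^{(0)}-\operatorname{tr}X^{(1)}}{m_1}. \tag{18}
$$

*Proof.* The function $X(\varphi\odot\psi)$ is odd under the exchange of the two subtrees of either dipole. It therefore vanishes unless the pair meets both supports. It is also invariant under automorphisms within each of the four subtrees. Hence it is a multiple of $\varphi\odot\psi$.

Likewise, $X(\varphi\cdot\xi)$ is odd under $v\leftrightarrow v'$ and invariant under the automorphisms fixing $v$ and $v'$. Every such function has the form $\varphi\cdot\xi'$. For $k=0$, use invariance under all automorphisms. This proves (17).

The remaining assertions are polynomial identities once denominators are cleared, so we may work on a large finite tree. Take a node of level $a$, with $j=m_a/m_{a+1}$ children. The functions on the leaves below one child split into the constants and the spans of the dipoles of each level $k>a$. Their dimensions are $m_{a+1}d_{a,k}$, where $k=a$ stands for the constants. The functions of pairs separating at our node are sums of tensor products of these spaces. There are three types.

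- Two dipoles give a function $\varphi\odot\psi$.
- Take a dipole $\psi$ below one child and constants on the other $j-1$ children. Constants with zero sum give $j-2$ independent functions $\varphi\odot\psi$, with $\varphi$ of level $a$. Equal constants give $\psi\cdot\xi$, with $\xi$ supported at $a$.
- Constants alone give the functions of an unordered pair of children. Those with zero row sums have dimension $j(j-3)/2$ and are spanned by the $\varphi\odot\psi$ with both dipoles of level $a$. The complement consists of the functions $h_\gamma+h_\eta$ with $h$ constant below each child.

There are $m_1/m_a$ nodes of level $a$. Thus the ordered pair $(k,l)$ accounts for $m_1\mu_{a;kl}$ dimensions spanned by functions $\varphi\odot\psi$. The remaining space is spanned by the $\varphi\cdot\xi$. In it, $X^{(0)}$ occurs once and $X^{(k)}$ occurs $m_1(1/m_{k+1}-1/m_k)$ times. Both assertions follow, since $\tau$ is the ordinary trace divided by $m_1$. ∎

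**Lemma 5.** *For $X=A$ and $m_1=0$, the quantities in (17) are those in (11), and*
$$A^{(0)}=A^{(1)}=(\partial\bar q_a/\partial s_b)_{ab}.$$
*If $m_1$ is replaced by $n$ in the sums while the entries of $A$ are kept fixed, then $\partial_n(A^{(0)}-A^{(1)})=W$ at $n=0$.*

*Proof.* **Two identities.** Differentiate the backward equation of $U_b$ in $y$, and use (5) after time $s_b$. This shows that $g_b$ is continuous and has drift $-mcg_b$ at all times. Also $g_b\to0$ in $L^1$. Hence
$$
\mathbb E[u_ag_b(s)]=\int_s^\infty m\,\mathbb E[g_ag_b]\,ds'\qquad(s\ge s_a). \tag{19}
$$

Increasing $s_b$ lowers $m$ by $w_b$ on a short interval. For $s<s_b$ it follows that $\partial_{s_b}\Phi=-\frac12w_bU_b$ up to an additive constant. So $\partial_{s_b}u=-w_bg_b$ along $Y$. We claim that, for $a,b>k\ge0$,
$$
\mathbb E\big[(\partial_{s_b}U_a)(s_k,Y_{s_k})\big]=\delta_{ab}\mathbb Ec_a^2-2w_bD^{(k)}_{ab}. \tag{20}
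$$
Let $j=\min(a,b)$. The variation of $U_a$ at time $s_j$ is

- $-2w_bu_ag_b(s_a)$ if $a<b$, from the change of $u$;
- $-2w_bu_bg_a(s_b)$ if $a>b$, from the change of drift near $s_b$;
- $c_a^2-2w_au_ag_a(s_a)$ if $a=b$, from the later observation time and the change of $u$.

On $(s_k,s_j)$ the drift varies by $-mw_bg_b$, which contributes $-2w_b\int_{s_k}^{s_j}m\,\mathbb E[g_ag_b]\,ds$. Together with (19), this proves (20).

**The blocks with $k\ge1$.** Let $v,v'$ define a dipole $\varphi$ of level $k$. Inside expectations we use the abbreviations
$$\Sigma=\sum\nolimits^*_\gamma\varphi_\gamma\epsilon^\gamma,\qquad I_b=\sum\nolimits^*_{e\succeq v,\,|e|=b}\epsilon_e-\sum\nolimits^*_{e\succeq v',\,|e|=b}\epsilon_e\quad(b>k).$$
Condition on the fields down to the parent of $v$, and let $y$ be the field there. If $F$ depends on the spins below $v$, the terms under $v'$ subtract a product of means. Lemma 3 then gives
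$$
\langle F\Sigma\rangle^v=\partial_y\langle F\rangle^v,\qquad\langle FI_b\rangle^v=\partial_{s_b}\langle F\rangle^v. \tag{21}
$$
In particular $\langle\epsilon^\gamma\Sigma\rangle^v=c_k$ for $\gamma\succeq v$. Apply this to each of two dipoles. It shows that $\lambda_{a;kl}(A)$ is the mean product of $c_k$ and $c_l$ on two branches separating at level $a$, as in (11).

For $b\le k$, let $\Theta_b$ be the starred sum of the spins that lie outside the support of $\varphi$ and separate from $v$ at level $b$. These leaves have total weight $-p_b^{(k)}$. For a leaf $\eta$ occurring in $\Theta_a$, Lemma 3(a) gives
$$
\langle\Theta_b\rangle^v=-p^{(k)}_bu_b,\qquad\langle\epsilon^\eta\Theta_b\rangle^v=\delta_{ab}c_a-p^{(k)}_bu_au_b .
$$
Now $(A(\varphi\cdot\xi))_e=\langle\epsilon_e\mathcal O\rangle$, where
$$\mathcal O=\Sigma\sum_{b\le k}\xi_b\Theta_b+2\sum_{b>k}\xi_bI_b$$
has mean zero by antisymmetry.

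For $a\le k$, take $e=\{\gamma,\eta\}$ with $\gamma\succeq v$ and $\eta$ in $\Theta_a$. Use (21) and the identity $u_bc_k=g_b(s_k)$ for $b\le k$. We obtain
$$
(A^{(k)}\xi)_a=\xi_a\mathbb E[c_ac_k]-\sum_bp^{(k)}_b\xi_b\,\mathbb E[u_ag_b(s_k)].
$$
For $a>k$, take $e\succeq v$ of level $a$. Here $\varphi_\gamma+\varphi_\eta=2$, and we obtain
$$
(A^{(k)}\xi)_a=-\sum_{b\le k}p^{(k)}_b\xi_b\,\mathbb E[u_bg_a(s_k)]+\sum_{b>k}\xi_b\,\mathbb E\big[(\partial_{s_b}U_a)(s_k,Y_{s_k})\big].
$$
By (19) and (20), both expressions agree with (11).

**The block $k=0$.** For $|e|=a$ we have $A^{(0)}_{ab}=\sum^*_{|e'|=b}A_{ee'}$. At $n=0$, Lemma 3(b) identifies this with $\partial\bar q_a/\partial s_b$, which is (20) with $k=0$. Since $D^{(0)}=D^{(1)}$ and $p^{(1)}=2w$, we get $A^{(0)}=A^{(1)}$.

**Dependence on $n$.** In the computation of $A^{(1)}$, only $p^{(1)}_1=2m_2-n$ changes. Thus $\partial_nA^{(1)}_{ab}=\delta_{b1}D^{(1)}_{a1}$.

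For $A^{(0)}$, suppose the leaves of $e$ occupy $j\in\{1,2\}$ subtrees of the root. Call the leaves in those subtrees *near* and the others *far*. Pairs of near leaves have weights independent of $n$.

A pair $e'$ of far leaves of level $b$ has $A_{ee'}=\chi_{ab}$. These pairs have total weight $-\frac12w_b(n-jm_2)$ if $b>1$, and $\frac12(n-jm_2)(n-(j+1)m_2)$ if $b=1$.

Mixed pairs occur only for $b=1$. Given the root field, Lemma 3(a) yields $\sum^*_{\gamma\text{ near}}\langle\epsilon_e\epsilon^\gamma\rangle=\partial_yU_a+jm_2u_1U_a$. By (19), mixed pairs therefore contribute
$$(n-jm_2)\big(2D^{(1)}_{a1}+jm_2\chi_{a1}\big).$$
Altogether $\partial_nA^{(0)}_{ab}=2\delta_{b1}D^{(1)}_{a1}-\frac12\chi_{ab}w_b$ at $n=0$. Subtracting $\partial_nA^{(1)}$ gives $W$. ∎

**Proposition 6.** *For $0\le t<t_c$, the kernel $1-tA$ is invertible, and its inverse is rational in $t$ without poles in this interval. The kernel $G=(1-tA)^{-1}A$ satisfies $\frac12\sum_aw_aG_{e_ae_a}=\mathcal L'(t)$. Moreover, (15) holds.*

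*Proof.* By (5), $0<\mathbb E(c_k\mid Y_{s_a})<c_a$ for $k>a$. Hence $\lambda_{a;kl}\le\mathbb Ec_a^2$, with equality only for $k=l=a$.

The matrix $D^{(k)}$ is a Gram matrix. It is positive definite, because $g_a=u_ac$ after time $s_R$ and the $u_a$ are linearly independent. Conjugating $A^{(k)}$ by $\operatorname{diag}(p^{(k)})^{1/2}$ gives a diagonal matrix with entries at most $1/t_c$, minus a positive definite matrix. So its eigenvalues are real and strictly below $1/t_c$. For $A^{(1)}$, this is an infinitesimal form of the convexity of Auffinger and Chen [5].

The annihilating polynomial of Lemma 4 thus has only real roots, all at most $1/t_c$. This proves the assertion about the inverse.

Apply (18) to a polynomial $P(A)$ with $m_1=n$, and let $n\to0$. By Lemma 5,
$$
\tau(P(A))=\sum\mu_{a;kl}P(\lambda_{a;kl})+\sum_kd_{1,k}\operatorname{tr}P(A^{(k)})+\operatorname{tr}\big[P'(A^{(1)})W\big].
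$$
Summing the geometric series gives $-\tau(G)=\mathcal L'(t)$ for small $t$. By rationality this holds on $[0,t_c)$.

The only terms of (13) that are singular at $t_c$ are those with $\lambda_{a;aa}=1/t_c$. Their multiplicities (12) give (15). ∎

## 6. Overlap concentration before the critical time

**Proposition 7.** *Let $t_1<t_c$. Then $\Delta_N\to0$ uniformly on $[0,t_1]$. For each $\varepsilon>0$ there is $L$ such that, along the trajectory,*
$$\big\langle\mathbf 1\{|q-\bar q_a|\ge\varepsilon\}\big\rangle_a\le Le^{-N/L}\qquad(t\le t_1,\ 1\le a\le R).$$

*Proof.* We follow the scheme of [17], with (9) replacing the near-optimality of the parameters.

**The two-replica bound.** Fix $a$ and a possible overlap value $r$. Take two copies that share $(J_{ij}),J^1,\dots,J^a$ and have independent fields at the later levels. Restrict their joint partition function to overlap $r$. Run the recursion (1) with exponents $\hat m_b=m_b/2$ for $b\le a$ and $\hat m_b=m_b$ for $b>a$. Call the resulting pressure $\Psi_N(t,r)$.

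A *step* $(n,C)$ acts on functions on $\mathbb R^2$ by $F\mapsto\frac1n\log\mathbb Ee^{nF(\cdot+z)}$, with $z\sim\mathcal N(0,C)$. For $n=0$ it acts by averaging. Let $I$ be the identity matrix, and let $P_\pm$ have diagonal entries $1$ and off-diagonal entries $\pm1$.

The *external steps* are $(m_b/2,x_bP_+)$ for $b\le a$ and $(m_b,x_bI)$ for $b>a$.

For $1\le b\le K$, let $\ell_b$ and $\ell_b'$ be the lengths of the parts of $[\bar q_{b-1},\bar q_b]$ below and above $|r|$. The *trial steps* are $(m_b/2,t\ell_bP_\pm)$, with the sign of $r$, and $(m_b,t\ell'_bI)$.

List all steps by increasing exponent $n_j$, with the first one outermost. Apply them to
$$\log\sum_{\sigma_1,\sigma_2=\pm1}e^{y_1\sigma_1+y_2\sigma_2+\lambda\sigma_1\sigma_2},$$
and call the value at the origin $\mathcal G(\lambda)$.

Let $t\mathsf Q_j$ be the sum of the trial covariances among the first $j$ steps. The last $\mathsf Q_j$ is the self-overlap matrix of a constrained pair. Interpolate from the trial fields to the two-body interaction, as in [17, Section 3], leaving the external steps in place. The derivative is
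$$
-\frac t4\sum_jn_j\big(|\mathsf Q_j|^2-|\mathsf Q_{j-1}|^2\big)-\frac t4\sum_j(n_{j+1}-n_j)\big\langle|\mathsf R-\mathsf Q_j|^2\big\rangle_j .
$$
Here $\mathsf R$ is the overlap matrix of two constrained pairs, $|\cdot|$ is the Hilbert–Schmidt norm, and the exponent after the last one is $1$. The second term is nonpositive. The first equals $-\frac t2\sum_{b\le K}m_b(\bar q_b^2-\bar q_{b-1}^2)$.

Put $\phi=\Phi(0,0)+t(1-\bar q_R)/2$. Relaxing the constraint with the multiplier $\lambda$, we obtain
$$
\Psi_N(t,r)-2\bar\alpha(t)\le\mathcal B(t,r):=\inf_\lambda\big[\mathcal G(\lambda)-\lambda r\big]-2\phi . \tag{22}
$$
We claim that, for some $\delta>0$,
$$
\mathcal B(t,r)\le-\delta(r-\bar q_a)^2\qquad\text{on }[0,t_1]\times[-1,1]. \tag{23}
$$

**Nearby overlaps.** Let $\mathcal I_a=[\bar q_{a-1},\bar q_{a+1}]$ for $a\ge2$, and let $\mathcal I_1=[-\bar q_1,\bar q_2]$. For $r\in\mathcal I_a$ put $s=s_a+t(r-\bar q_a)$.

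If $r\ge0$, the steps describe two copies of (4) that coincide until time $s$ and are independent afterwards. Hence $\mathcal G(0)=2\phi$ and $\mathcal G'(0)=\Gamma(s)$.

If $a=1$ and $r<0$, the steps with exponent zero produce a Gaussian pair $(y_1,y_2)$ with variances $s_1$ and covariance $s$. All other steps are independent. Again $\mathcal G(0)=2\phi$, and $\mathcal G'(0)=\mathbb Eu(s_1,y_1)u(s_1,y_2)$. The derivative of this expression in the covariance is $\mathbb Ec(s_1,y_1)c(s_1,y_2)\in(0,\mathbb Ec_1^2]$.

In both cases (9) gives $|\mathcal G'(0)-\bar q_a|\le(t/t_c)|r-\bar q_a|$. Also $\mathcal G''\le1$. Indeed, the inequality $F_{\lambda\lambda}+F_\lambda^2\le1$ holds initially and is preserved by every step with exponent at most $1$. Therefore
$$\mathcal B(t,r)\le-\tfrac12(1-t/t_c)^2(r-\bar q_a)^2 .$$
At $t=0$ the same argument applies to every $r$.

**Distant overlaps.** Let $t>0$ and $r\notin\mathcal I_a$. We show that $\mathcal G(0)<2\phi$.

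Let $T_{m,\rho}$ be the one-dimensional step with exponent $m$ and variance $\rho$. It preserves evenness and strict convexity. For $F$ with these properties, the step $(m,\rho I)$ maps $F(y_1)+F(y_2)$ to $T_{m,\rho}F(y_1)+T_{m,\rho}F(y_2)$. By Cauchy–Schwarz, the step $(m/2,\rho P_\pm)$ gives at most the same function. When $m,\rho>0$, the inequality is strict unless $y_1=\pm y_2$, with the sign of the step.

Thus $\mathcal G(0)$ is at most twice a composition of one-dimensional steps, possibly out of order. For $m>m'>0$ and $\rho,\rho'>0$, Minkowski's integral inequality gives
$$T_{m,\rho}T_{m',\rho'}F<T_{m',\rho'}T_{m,\rho}F.$$
It is strict because equality would make $e^{F(y+z+z')}$ factorize in $z$ and $z'$. After sorting, the composition has value $\phi$.

It now suffices to find two steps of positive variance: a step $\mathsf S$ of type $P_\pm$, and a step $\mathsf S'$ of a different type and a lower level $b$. If $\mathsf S'$ lies outside $\mathsf S$, then $y_1\ne\pm y_2$ almost surely when $\mathsf S$ acts, so Cauchy–Schwarz is strict. Otherwise the one-dimensional steps are out of order, so sorting is strict. The following choices cover all cases.

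| Case | $\mathsf S$ | $\mathsf S'$ |
|---|---|---|
| $r>\bar q_{a+1}$ | trial $P_+$, level $a+2$ | external $I$, level $a+1$ |
| $0\le r<\bar q_{a-1}$ | external $P_+$, level $a$ | trial $I$, level $a-1$ |
| $a\ge2$, $r<0$ | external $P_+$, level $a$ | trial $P_-$, level $1$ |
| $a=1$, $r<-\bar q_1$ | trial $P_-$, level $2$ | external $P_+$, level $1$ |

So $\mathcal B<0$ whenever $r\ne\bar q_a$. As an infimum of continuous functions, $\mathcal B$ is upper semicontinuous. Compactness and the quadratic bound near $\bar q_a$ now prove (23).

**From pressures to probabilities.** Let $\varrho_b\in[0,1]$ be the ratio of the constrained to the unconstrained coupled partition function at level $b$. Let $\hat f_b$ be $f_b$ for $b\le a$, and the product of its two copies for $b>a$. Then
$$E_b\big[\hat f_b\,\varrho_b^{\hat m_b}\big]=\varrho_{b-1}^{\hat m_b}\qquad(b\ge2).$$
Since the exponents increase, iteration gives $\langle\mathbf 1\{q=r\}\rangle_a\le\mathbb E\varrho_1^\theta$ for $0<\theta\le m_2/2$.

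The function $\log\varrho_1$ is $O(\sqrt N)$-Lipschitz in the Gaussian variables at the root, and its mean is $N(\Psi_N-2\alpha_N)$. Gaussian concentration yields
$$\langle\mathbf 1\{q=r\}\rangle_a\le\exp\big(\theta N(\Psi_N-2\alpha_N)+L\theta^2N\big).$$
By (22) and (23), $\Psi_N-2\alpha_N\le2\Delta_N-\delta(r-\bar q_a)^2$. Choose $\theta$ small and sum over the $N+1$ values of $r$. We get
$$\big\langle\mathbf 1\{\delta(q-\bar q_a)^2\ge2\Delta_N+\varepsilon\}\big\rangle_a\le L_\varepsilon e^{-N/L_\varepsilon}.$$
Then (7) gives $\Delta_N'\le(2\Delta_N+\varepsilon)/(4\delta)+o(1)$. Gronwall's lemma shows that $\Delta_N\to0$ uniformly. Inserting this in the last display finishes the proof. ∎

## 7. The 1/N expansion

We now prove Theorem 2. All estimates are uniform for $t\le t_1$. Put
$$Q_e=q_e-\bar q_{|e|},\qquad\epsilon_e=\sigma_N^\gamma\sigma_N^\eta,\qquad Q_e^-=Q_e-\epsilon_e/N,\qquad\zeta_p=\max_a\big\langle(|Q|+N^{-1/2})^p\big\rangle_a .$$

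**The cavity interpolation.** Multiply the couplings $J_{iN}$ by $\sqrt\theta$. Give the level-$a$ field at site $N$ the variance $x_a+(1-\theta)t(\bar q_a-\bar q_{a-1})$. Denote the resulting expectation by $\nu_\theta$, so that $\nu_1=\langle\cdot\rangle$. Under $\nu_0$, the spins at site $N$ are independent of the others and form the one-body system of Section 5. By Lemma 3(b),
$$
\partial_\theta\nu_\theta(F)=t\sum\nolimits^*_{e'}\nu_\theta\big(F\epsilon_{e'}Q^-_{e'}\big). \tag{24}
$$
This is a finite sum with coefficients independent of $N$. In particular, Gronwall's lemma gives $\nu_\theta(F)\le L\langle F\rangle$ for $F\ge0$, with $L$ depending only on the trajectory and the number of replicas.

Let $F=Q_{e_1}\cdots Q_{e_p}$, and let $F_j$ omit the $j$-th factor. A superscript minus replaces each $Q$ by $Q^-$. Put $\dot\epsilon_e=\epsilon_e-\bar q_{|e|}$. Symmetry between sites and Hölder's inequality give
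$$
\langle Q_eF\rangle=\langle\dot\epsilon_eF\rangle=\langle\dot\epsilon_eF^-\rangle+\frac1N\sum_j\langle\dot\epsilon_e\epsilon_{e_j}F_j^-\rangle+O(\zeta_{p+2}).
$$
Using (24), expand the first term to first order around $\theta=0$, and the others to order zero. We have $\nu_0(\dot\epsilon_e)=0$ and $\nu_0(\dot\epsilon_e\epsilon_{e'})=A_{ee'}$. The remainders are $O(\zeta_{p+2})$. Replacing $\nu_0$ by $\nu_1$ and $Q^-$ by $Q$ in the resulting terms costs the same order. Hence
$$
\langle Q_eF\rangle-t\sum\nolimits^*_{e'}A_{ee'}\langle Q_{e'}F\rangle=\frac1N\sum_jA_{ee_j}\langle F_j\rangle+O(\zeta_{p+2}). \tag{25}
$$
This holds for every pair $e$. We may therefore apply the inverse from Proposition 6, which gives
$$
\langle Q_eF\rangle=\frac1N\sum_jG_{ee_j}\langle F_j\rangle+O(\zeta_{p+2}). \tag{26}
$$

**Gaussian fluctuations.** Proposition 7 and the bound $\zeta_p\ge N^{-p/2}$ imply $\zeta_{p+1}=o(\zeta_p)$. Taking $F=Q_e^{2k-1}$ in (26), we find
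$$\zeta_{2k}\le LN^{-1}\zeta_{2k-2}+o(\zeta_{2k}).$$
Induction and Hölder's inequality give $\zeta_p=O(N^{-p/2})$ for all $p$.

After rescaling, (26) becomes Wick's recursion for the moments of the $\sqrt NQ_e$, with error $O(N^{-1/2})$. This proves part 2. The case $p=0$ also gives $\langle Q_e\rangle=O(1/N)$.

**All orders.** Call $N^{-j}\langle Q_{e_1}\cdots Q_{e_p}\rangle$ a *term of weight* $p+2j$. Call $N^{-j}\nu_0(Q^-_{e_1}\cdots Q^-_{e_p})$ a *cavity term* of the same weight. Both are $O(N^{-(p+2j)/2})$.

Substitute $Q=Q^-+\epsilon/N$ and apply Taylor's formula with (24). To any prescribed accuracy, each term equals its cavity counterpart plus a finite combination of cavity terms of higher weight. The coefficients are polynomials in $t$ independent of $N$. This triangular relation can be inverted to any accuracy.

Expand $\langle\dot\epsilon_eF\rangle$ in the same way. It follows that the errors in (25) and (26) are, to any accuracy, finite combinations of terms of weight at least $p+2$.

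Thus every term with at least one factor $Q$ is a combination of terms of the same weight with fewer factors, and terms of higher weight. After finitely many substitutions only integer powers of $1/N$ remain, up to the prescribed accuracy. Their coefficients are rational in $t$ and regular on $[0,t_c)$. In particular,
$$\langle Q_e^2\rangle=G_{ee}/N+O(N^{-2}).$$
Insert these expansions in (3) and (7), and use Proposition 6 together with $\mathcal L(0)=0$. This proves part 1.

For part 3, only $\mathcal L'>0$ remains to be shown. Since $G$ is a covariance, $\mathcal L'(t)\ge0$, and equality would force $G=0$. Then $A=(1-tA)G=0$, which contradicts $A_{ee}=1-\bar q_{|e|}^2>0$. ∎

## 8. The critical time

We now prove Theorem 1. Identify $x$ with the step function $\mathsf X$ on $[0,1)$ that equals $X_a=x_1+\dots+x_a$ on $[m_a,m_{a+1})$. The initial action does not depend on $N$, and we denote it by $S^0(\mathsf X)$. By (2), its derivative in the value $s_a$ of a step function is $-w_a\Gamma(s_a)$. It extends to a nonincreasing functional on bounded nondecreasing functions $\mathsf s\ge0$, which is $1$-Lipschitz in $L^1$.

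In this notation, the theorem of Mourrat and Panchenko [15, Theorem 1.1] states that, for $t>0$,
$$
\lim_NS_N(t,x)=\inf_{\mathsf s}\Big\{S^0(\mathsf s)+\frac1{2t}\int_0^1(\mathsf s-\mathsf X)_+^2\Big\}. \tag{27}
$$
Truncating $\mathsf s$ to the range $\mathsf X\le\mathsf s\le\mathsf X+t$ does not increase the functional. Hence the infimum is attained, by Helly's theorem, and we may drop the positive part.

Let $\mathsf s$ be a minimizer and put $\pi=(\mathsf s-\mathsf X)/t$. With $\mathsf s$ fixed, the functional is smooth in $(t,x)$ and touches $\lim S_N$ from above. On the other hand, $\alpha_N$ is convex in $(\sqrt t,\sqrt{x_1},\dots,\sqrt{x_R})$. Its limit is therefore differentiable at our point, and the gradients converge. By (2),
$$
\langle q\rangle_a\to\pi_a:=\frac1{w_a}\int_{m_a}^{m_{a+1}}\pi,\qquad V_N\to\frac12\sum_a\int_{m_a}^{m_{a+1}}(\pi-\pi_a)^2 . \tag{28}
$$
For a free trajectory through $(t,x)$, the functional at the step function with values $s_a$ equals $2\bar\alpha(t)-X_R-t/2$. So the free solution is exact if and only if this step function is a minimizer.

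**Part 1.** Proposition 7 gives exactness for $t<t_c$. It extends to $t=t_c$ because $0\le\Delta_N'\le1$.

For $t>t_c$ we split a level, as Toninelli did in the replica symmetric case [20]. Choose $a$ with $t\Gamma'(s_a)>1$. Raise the step function from $s_a$ to a nearby value $s'$ on $[m_{a+1}-\varepsilon,m_{a+1})$. The function $\Gamma$ depends continuously on the exponents. Hence, as $\varepsilon\to0$, the functional changes by
$$
\varepsilon\int_{s_a}^{s'}\Big(\bar q_a+\frac{s-s_a}t-\Gamma(s)\Big)ds+o(\varepsilon).
$$
The integral is negative for $s'$ close to $s_a$. So the free solution is not exact.

**Part 2.** The limit exists by (28). If a free trajectory with $t\le t_c$ passes through $(t,x)$, its step function is a minimizer. Then (28) gives $V_N\to0$ and $\bar q_a=\lim\langle q\rangle_a$. The latter determines $x^0$, which proves uniqueness.

Conversely, suppose that $V_N\to0$. Then the minimizer is a step function with values $s_a=X_a+t\pi_a$. The numbers $\langle q\rangle_a$ are the second moments of a martingale, namely the conditional magnetization of one site. So they are nonnegative and nondecreasing in $a$. It follows that $s_a-s_{a-1}\ge x_a>0$, and each $s_a$ can be varied in both directions. Stationarity gives $\pi_a=\Gamma(s_a)$. Thus $(t,x)$ lies on a free trajectory whose free solution is exact, and part 1 gives $t\le t_c$.

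**Part 3.** For $t\le1$, take $K=2$ and $x^0_1<\varepsilon$, and note that $t_c>1$.

For $t>1$, choose $t'\in(t,t+\varepsilon/2)$. By [14, Theorem 1.1 and Lemma 2.6], the Parisi measure at $\beta^2=t'$ is supported on an interval starting at zero, and self-consistency holds on that interval. In our units the interval is $[0,s_*]$ with $s_*<t'$, and $\Gamma(s)=s/t'$ there.

Approximate this measure weakly by measures $\sum_aw_a\delta_{s_a}$ on $(0,s_*]$. Both $\Gamma$ and $\Gamma'$ converge uniformly [14, Lemma 2.3]. Therefore $t_c\to t'>t$, while
$$\sum_ax_a(t)=s_R-t\Gamma(s_R)\le t'-t+o(1).$$
This completes the proof. ∎

## 9. $K=2$ and $K=3$: replica symmetric and 1-RSB corrections

For $K=2$, let $\bar q$ and $\bar r$ be the second and fourth moments of $\tanh(\sqrt{x_1^0}\,z)$, with $z$ standard Gaussian. Then
$$\lambda=1-2\bar q+\bar r,\qquad A^{(1)}=1-4\bar q+3\bar r,\qquad 2W=2\bar q+\bar q^2-3\bar r,$$
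and
$$
\mathcal L(t)=-\frac32\log(1-t\lambda)+\log\big(1-tA^{(1)}\big)-\frac{tW}{1-tA^{(1)}} .
$$
The condition $t\le t_c$ is that of de Almeida and Thouless, and $2\mathcal L'$ is the known limiting overlap variance [11, 18]. As $x^0_1\to0$, the correction $-\mathcal L/2$ tends to $\frac14\log(1-t)$, the value found in [2] for the annealed case.

For $K=3$, write $m_2=m$ and $y=\sqrt{x^0_1}z_1+\sqrt{x^0_2}z_2$. Let $h_j$ be the average of $\tanh^jy$ over $z_2$, with normalized weight $\cosh^my$. Then
$$u_1=h_1,\qquad c_1=1-h_2+m(h_2-h_1^2),\qquad\mathbb Ec_2^2=\mathbb E(1-2h_2+h_4).$$
Formula (13) becomes
$$
\begin{aligned}
\mathcal L(t)={}&-\frac3{2m}\log\big(1-t\,\mathbb Ec_1^2\big)+\frac{2(1-m)}m\log\big(1-t\,\mathbb E[c_1(1-h_2)]\big)\\
&-\frac{(1-m)^2}{2m}\log\big(1-t\,\mathbb E(1-h_2)^2\big)-\frac{3-m}2\log\big(1-t\,\mathbb Ec_2^2\big)\\
&+\frac1m\log\det\big(1-tA^{(1)}\big)-\frac{1-m}m\log\det\big(1-tA^{(2)}\big)-t\operatorname{tr}\big[(1-tA^{(1)})^{-1}W\big].
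\end{aligned}
$$
The matrices are given by (11), with $p^{(1)}=(2m,2-2m)$, $p^{(2)}=(m,2-m)$ and $D^{(2)}_{ab}=\mathbb E[u_au_bc_2]$. The matrix $\chi$ is the covariance matrix of $(h_1^2,h_2)$, and
$$
\begin{gathered}
D^{(1)}_{11}=\mathbb E[h_1^2c_1],\qquad D^{(1)}_{22}=\mathbb E\big[h_2-h_4+\tfrac m4(h_4-h_2^2)\big],\\
D^{(1)}_{12}=\mathbb E\big[h_1\big(h_1-h_3+\tfrac m2(h_3-h_1h_2)\big)\big].
\end{gathered}
$$

By Lemma 5, $\det(1-tA^{(1)})$ is the Jacobian of the map $x^0\mapsto x(t)$. For $K=3$ it is the determinant examined in Section 7 of [6]. It enters the first correction much as the Van Vleck determinant does in semiclassical mechanics. It is still positive at $t_c$, so the pole in (15) comes entirely from the replicon eigenvalues $\mathbb Ec_a^2$.

## 10. Outlooks and conclusions

For positive field variances and any fixed number of levels, free propagation gives the exact limiting free energy precisely up to the critical time. Before that time the neglected potential is of order $1/N$, and its time integral is the logarithmic determinant (13). The signed multiplicities in this determinant arise from integration by parts over real replicas.

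Two questions remain open here. The first is the size of the potential at $t=t_c$ for $K\ge3$, where the coefficient in (14) diverges. The second concerns the joint limit $K\to\infty$, $x\to0$ allowed by part 3 of Theorem 1. Estimates uniform in that limit would connect (13) with the finite-size corrections of the model without fields.

## Appendix: Streaming of the replicated states

We prove Lemma 3. Regard each $Z_a$ as a function of the field accumulated up to level $a$. Let $\Lambda$ be a finite nonempty set of leaves below $v$ that includes those on which $F$ depends. Let $T$ consist of their proper ancestors at or below $v$.

For a node $z$, write $h_z$ for its accumulated field and $Z_z$ for its partition function. Multiplying out the densities $f_a$ and the Gibbs weights gives
$$
\Omega_v(F):=Z_k^{m_{k+1}}\langle F\rangle^v=E\sum_{(\sigma^\gamma)_{\gamma\in\Lambda}}F\prod_{\gamma\in\Lambda}e^{h_\gamma(\sigma^\gamma)}\prod_{z\in T}Z_z^{\kappa_z}.
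$$
Here $E$ is the plain Gaussian average over the fields at the nodes of $T$. At the root the prefactor is $1$.

The derivative of $\log Z_z$ in a deterministic direction $h$ is the conditional mean of $h(\sigma^{\gamma_z})$. Hence
$$
\partial_\theta\Omega_v(F)=\sum\nolimits^*_{\gamma\succeq v}\Omega_v\big(Fh(\sigma^\gamma)\big). \tag{29}
$$
Since $\langle F\rangle^v=\Omega_v(F)/\Omega_v(1)$, this proves (a).

For (b), let a single covariance $C_b$ vary. Write $\eta\sim\gamma$ if the two leaves have the same ancestor at level $b$, allowing $\eta=\gamma$. We claim that
$$
\partial_\theta\Omega_v(F)=\frac12\sum\nolimits^*_{\gamma\succeq v}\ \sum\nolimits^*_{\eta\sim\gamma}\Omega_v\big(F\,\dot C_b(\sigma^\gamma,\sigma^\eta)\big). \tag{30}
$$
If $b=k+1$, the Gaussian differentiation formula gives one half of $\dot C_b$ contracted with two field derivatives. So (30) is (29) applied twice.

If $b>k+1$, the parameter enters in two ways. First, it enters through the fields at the level-$b$ nodes of $T$. By the previous case, these give the terms of (30) in which $\gamma$ lies below one of those nodes.

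Second, it enters through $Z_z$ for the nodes $z\in T$ of level less than $b$. Apply the previous case with $F=1$ and divide by $m_bZ_{b-1}^{m_b}$. This identifies $\partial_\theta\log Z_{b-1}$ with the conditional mean of $\frac12\sum^*_{\eta\sim\gamma}\dot C_b(\sigma^\gamma,\sigma^\eta)$, for any leaf $\gamma$ below the node considered. The recursion $\partial_\theta\log Z_{a-1}=E_a[f_a\,\partial_\theta\log Z_a]$ extends this to all lower levels. These contributions are exactly the terms $\gamma=\gamma_z$ of (30), with their weights $\kappa_z$. The claim follows.

Finally, sum (30) over $b$ and differentiate the ratio $\Omega_v(F)/\Omega_v(1)$. The terms with $\eta=\gamma$ involve only the constants $\dot C_b(\sigma,\sigma)$, so they drop out of the covariance. This proves (b). ∎
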